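# Superlinear Convergence of Randomized Block Lanczos in the Spectral Norm, without Spectral Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular value estimates of the randomized block Lanczos algorithm converge superlinearly when the spectrum decays to zero. We ask whether the low rank approximation itself can converge superlinearly when the spectrum does not decay. We show that it can, in the spectral norm, once the final truncated SVD is replaced by a different extraction from the same Krylov subspace. If $\sigma_k>\sigma_{k+1}$, the excess error after $q$ iterations is $e^{-\Omega(q\log q)}$. If $\sigma_{k+1}$ is also separated from $\sigma_{k+2}$, it is $e^{-\Omega(q^2)}$. The usual $\log(1/\varepsilon)$ in the iteration count thus becomes $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ or $\sqrt{\log(1/\varepsilon)}$. We prove matching lower bounds for adaptive randomized algorithms, and we show that the truncated SVD can converge only linearly.

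## I. Introduction

Low rank approximation is a basic step in the analysis of large data sets. The truncated singular value decomposition (SVD) solves this problem exactly, but for large matrices it is usually replaced by a randomized iteration. One of the most accurate is the randomized block Lanczos algorithm (RBL), which projects the matrix onto a random block Krylov subspace and truncates the SVD of the projection.

Yuan, Gu and Li [1] studied the singular values produced by RBL. They showed that a spectrum decaying to zero leads to superlinear convergence. Without decay, the available guarantees are geometric. With a relative gap $\gamma$ between $\sigma_k$ and $\sigma_{k+1}$, an approximation within a factor $1+\varepsilon$ of optimal takes $O(\gamma^{-1/2}\log(n/\varepsilon))$ iterations [2].

It is natural to expect that decay is necessary for superlinear convergence, and that this count is therefore optimal. We show that both expectations fail in the spectral norm. The subspace built by RBL contains rank-$k$ approximations that converge superlinearly, and one of them can be computed with no additional products. Its excess error is bounded by the error in the $(k+1)$st singular value, relative to the gap, raised to a power proportional to the number of iterations. We also prove that the resulting iteration counts are optimal up to constant factors, jointly in the dimension, the gap and the accuracy.

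Section II describes the algorithm and earlier work. Section III states and proves the results. Section IV discusses cost, and Section V concludes.

## II. Background

### A. Preliminaries

We work in exact arithmetic. The matrix $A$ is real and $n\times n$, with rank greater than $k$. Rectangular matrices are covered by padding with zeros. We write
$$M=AA^T=U\Lambda U^T,\qquad \lambda_i=\sigma_i^2,\qquad \lambda_1\ge\dots\ge\lambda_n .$$
The Euclidean and spectral norms are $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and $P_Y$ is the orthogonal projector onto the range of $Y$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Let $T_d$ be the Chebyshev polynomial of degree $d$. We use the following classical facts.

- **(P1)** $T_d(1+x)\le e^{d\sqrt{2x}}$ for $x\ge0$, and $T_d(1+x)\ge\frac12e^{d\sqrt x}$ for $0\le x\le1$.
- **(P2)** (Ehlich and Zeller [3].) Define the nodes
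$$x_i=\tfrac14\big(3+\cos(\pi i/2q)\big),\qquad i=0,\dots,2q. \tag{1}$$
A real polynomial $f$ of degree at most $q$ satisfies $\max_{[1/2,1]}|f|\le\sqrt2\max_i|f(x_i)|$.
- **(P3)** (Bernstein and Markov.) Let $\deg f\le q$, $|f|\le1$ on $[1/2,1]$, and $0<\gamma\le1$. Then $|f(z)|\le e^{Cq\sqrt\gamma}$ for complex $z$ with $|z-1|\le20\gamma$, and $|f'(1)|\le4q^2$.

At real arguments, (P2) and (P3) extend to vector polynomials by taking inner products.

### B. The Algorithm

For a Gaussian $\Omega\in\mathbb R^{n\times b}$, let
$$\mathcal K_q=\operatorname{range}\,[A\Omega,\ MA\Omega,\ \dots,\ M^qA\Omega].$$
**Algorithm 1** is RBL as stated in [1]. It computes an orthonormal basis $Q$ of $\mathcal K_q$ and returns the rank-$k$ truncated SVD $B_k^{(q)}$ of $QQ^TA$. The numbers $\theta_j^{(q)}=\sigma_j(Q^TA)^2\le\lambda_j$ are the Ritz values of $M$ on $\mathcal K_q$. We change only the last step.

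**Algorithm 2 (RBL with filtered extraction).**

1. Compute $Q$ and $Q^TA$ as in Algorithm 1.
2. Put $p=\lfloor q/2\rfloor$, $\alpha=\theta_k^{(p)}$ and $\beta=\theta_{k+1}^{(p)}$. Let $Y_0$ hold the leading $k$ Ritz vectors from $\mathcal K_p$.
3. Put $d=\max\{2,\lceil\sqrt{\beta/(\alpha-\beta)}\,\rceil\}$ and $m=\lfloor(q-p)/d\rfloor$, and define
$$R(x)=T_d\Big(\big(2x/\beta-1\big)\cos\frac{\pi}{2d}\Big).$$
4. Form $Y=R(M)^mY_0$ and return $\widehat B_k=P_YA$.

If $\dim\mathcal K_p\le k$ or $\alpha=\beta$, the algorithm returns $B_k^{(q)}$. Otherwise $\beta>0$, because $\mathcal K_p\subseteq\operatorname{range}A$. Since $dm\le q-p$, the columns of $Y$ lie in $\mathcal K_q$. The algorithm needs no prior estimate of any gap.

### C. Previous Work

The bounds of [1] concern singular values and allow any block size. Musco and Musco [2] proved gap-dependent and gap-independent norm bounds for Algorithm 1. They also pointed out that it is unclear how to compute efficiently the best spectral norm approximation within a given subspace. Small blocks are analyzed in [4], [5]. All of these gap-dependent iteration counts are proportional to $\log(1/\varepsilon)$.

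Best approximations in the spectral norm are not unique. Karlovitz [6] showed that, when $\sigma_{k+1}$ is simple, a subspace is optimal if it is orthogonal to $u_{k+1}$ and sufficiently close to the dominant subspace. Floater, Manni, Sande and Speleers [7] characterized all optimal subspaces. This nonuniqueness is what Algorithm 2 exploits. Placing the zeros of a filter at unwanted Ritz values is familiar from Sorensen's implicit restarting [8]. We repeat a single such zero many times. To our knowledge, the resulting superlinear rates have not been observed before.

Bakshi and Narayanan [9] proved a lower bound of $\Omega(\varepsilon^{-1/2}\log n)$ products for rank one approximation; see [10] for further gap-independent results. The instance in [9] has a gap of order $\varepsilon$, so it does not address the regime $\varepsilon\ll\gamma$ studied here. From [9] we take the idea of Chebyshev nodes with large multiplicities. We also use the reduction from adaptive algorithms to block Krylov methods due to Chewi et al. [11].

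## III. Theoretical Results

### A. Problem Statement

For a matrix $B$ of rank at most $k$, define the excess error
$$\mathcal E(B)=\|A-B\|/\sigma_{k+1}-1\ge0 .$$
For $0<\gamma\le1$ we consider two classes of matrices:

- $\mathcal G_\gamma$ consists of those with $\sigma_k\ge(1+\gamma)\sigma_{k+1}$.
- $\mathcal I_\gamma$ consists of those in $\mathcal G_\gamma$ that also have $\sigma_{k+1}\ge(1+\gamma)\sigma_{k+2}$.

Nothing else is assumed about the spectrum. If $\sigma_k=\sigma_{k+1}$, one may replace $k$ by the number of singular values exceeding $\sigma_{k+1}$ without changing the optimal error. After this reduction, every nontrivial instance lies in some $\mathcal G_\gamma$.

As in [1], the starting block enters through a constant independent of $q$. We use the hypothesis

> **(H$_j$)** $\mathcal K_{q_0}$ contains the range of $U\begin{bmatrix}I_j\\F\end{bmatrix}$ for some $F$ with $\|F\|\le\mathcal C$, where $\mathcal C\ge1$.

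If $b\ge j$, this holds with $q_0=0$ and $\mathcal C=O((n/\delta)^{3/2})$, with probability $1-\delta$. Indeed, write $A=U\Sigma V^T$ and split the first $j$ columns of $V^T\Omega$ into a square block $\Omega_1$ and a remainder $\Omega_2$. Then $F=\Sigma_2\Omega_2\Omega_1^{-1}\Sigma_1^{-1}$ has norm at most $\|\Omega_2\|\|\Omega_1^{-1}\|$, and standard Gaussian estimates apply. For smaller blocks, bounds of this type are given in [4], [5].

Throughout, we write
$$\tau=q\sqrt\gamma,\qquad L=\log(1/\varepsilon).$$

### B. Key Results

The proofs are given in Section III-D. The first theorem is deterministic and holds for every starting block.

**Theorem 1.** *In Algorithm 2, suppose that $\alpha>\lambda_{k+1}$ and $m\ge1$. Put $\eta=(\lambda_{k+1}-\beta)/(\alpha-\beta)\in[0,1)$. Then*
$$\|A-\widehat B_k\|^2\le\sigma_{k+1}^2+(\alpha-\beta)\,\frac{\eta^{2m}}{1-\eta}.$$
*Moreover, $\sigma_j(\widehat B_k)\ge\sigma_j(B_k^{(p)})$ for $j=1,\dots,k$.*

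Thus any convergence estimate for $\sigma_{k+1}$ is raised to the power $2m$. All singular value guarantees for Algorithm 1 at depth $p$ are retained.

**Theorem 2 (superlinear convergence).** *Assume (H$_{k+1}$) and put $\ell=\log(3\mathcal C/\gamma)$. Let $q\ge4q_0$ and $\tau\ge8\ell$. Then*
$$\mathcal E(\widehat B_k)\le\Big(\frac{2\ell}{\tau}\Big)^{\tau/2}\quad\text{if }A\in\mathcal G_\gamma,\qquad\qquad \mathcal E(\widehat B_k)\le e^{-\tau^2/8}\quad\text{if }A\in\mathcal I_\gamma .$$
*In particular, let $b=k+1$. Then $\ell=O(\log(n/\gamma\delta))$ with probability $1-\delta$, and excess error $\varepsilon$ is reached with*
$$q=O\Big(\frac1{\sqrt\gamma}\Big[\ell+\frac{L}{\log(e+L/\ell)}\Big]\Big)\ \text{ on }\mathcal G_\gamma,\qquad q=O\Big(\frac{\ell+\sqrt L}{\sqrt\gamma}\Big)\ \text{ on }\mathcal I_\gamma .$$

These counts cannot be improved. A *$q$-round algorithm* submits $q$ batches of vectors and receives their products with $A$ and $A^T$. Each batch may depend on earlier answers and on private randomness. The output may be any matrix of rank at most $k$.

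**Theorem 3 (optimality).** *Let $n$ be sufficiently large, let $k$ and $1/\gamma$ be at most $n^{1/50}$, and let $0<\varepsilon\le\gamma/10$. Suppose a $q$-round algorithm submits at most $n^{1/50}$ vectors in total. If it attains $\mathcal E\le\varepsilon$ with probability at least $1/2$ for every $A\in\mathcal G_\gamma$, then*
$$q\ge\frac c{\sqrt\gamma}\Big[\log n+\frac{L}{\log(e+L/\log n)}\Big].$$
*If it does so for every $A\in\mathcal I_\gamma$, then $q\ge c\,(\log n+\sqrt L)/\sqrt\gamma$.*

Algorithm 2 uses $2q+2$ rounds of $b$ products. In the stated range, Theorems 2 and 3 therefore determine the number of rounds up to absolute constants. For fixed $k$, they also determine the number of matrix-vector products.

Finally, the change in the last step is necessary.

**Theorem 4 (truncation converges only linearly).** *Let $k=1$, let $n$ be large, and let $n^{-1/50}\le\gamma\le1$. There is a matrix $A\in\mathcal G_\gamma$ with the following property. For any $b,q\le n^{1/50}$ with $\tau\ge2\log n$, Algorithm 1 has $\mathcal E(B_1^{(q)})\ge e^{-C\tau}$ with probability $1-o(1)$ as $n\to\infty$.*

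### C. Intuition

The analysis rests on three ideas.

1. A small excess error requires only moderate accuracy in most directions. High accuracy is needed only along singular vectors whose singular values are very close to $\sigma_{k+1}$.
2. The Ritz value $\beta$ locates those singular values. A factor vanishing at $\beta$ damps them by $\eta$, and $\eta$ itself tends to zero. Repeating the factor about $\tau$ times gives $\eta^{c\tau}$.
3. No algorithm can locate $\sigma_{k+1}$ much more accurately. Also, a polynomial that is no larger on the tail than at $\sigma_k$ has only $O(\tau)$ zeros near $\sigma_{k+1}$. Together these give the lower bounds.

### D. Analysis

#### 1) The filter

Put $\Delta=\alpha-\beta$ and $r=R/R(\alpha)$.

**Lemma 5.** *On $[0,\alpha]$ we have $|r(x)|\le\min\{1,|x-\beta|/\Delta\}$. On $[\alpha,\infty)$ the function $r$ is increasing and $r(x)\ge(x-\beta)/\Delta$.*

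*Proof.* The largest zero of $T_d$ is $t_0=\cos(\pi/2d)$. Hence $R(\beta)=0$, and $R$ is increasing and convex on $[\beta,\infty)$. This proves all the claims for $x\ge\beta$. It also gives
$$R(\alpha)\ge R'(\beta)\Delta=2d\cot(\pi/2d)\,\Delta/\beta\ge d^2\Delta/\beta\ge1 ,$$
because $\cot(\pi/2d)\ge d/2$ for $d\ge2$.

For $x\in[0,\beta]$, the argument of $T_d$ lies in $[-t_0,t_0]$. There $|T_d|\le1$ and $|T_d'|\le d/\sin(\pi/2d)=T_d'(t_0)$. So $|R(x)|\le\min\{1,R'(\beta)(\beta-x)\}$. Divide by $R(\alpha)$. ∎

**Proof of Theorem 1.** Work in the eigenbasis of $M$, and split $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ after index $k$. Then $\Lambda_1\succeq\alpha$ by interlacing.

Every nonzero vector in the range of $Y_0$ has Rayleigh quotient at least $\alpha>\lambda_{k+1}$. This range can therefore be written as the range of $\begin{bmatrix}I\\F\end{bmatrix}$, with
$$F^T(\alpha-\Lambda_2)F\preceq\Lambda_1-\alpha\preceq\Lambda_1-\beta .$$
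So $(\alpha-\Lambda_2)^{1/2}F(\Lambda_1-\beta)^{-1/2}$ is a contraction. Its transpose is one too, which means
$$F(\Lambda_1-\beta)^{-1}F^T\preceq(\alpha-\Lambda_2)^{-1}. \tag{2}$$

The range of $Y$ is that of $\begin{bmatrix}I\\F_m\end{bmatrix}$, where $F_m=r(\Lambda_2)^mF\,r(\Lambda_1)^{-m}$. Lemma 5 gives $r(\Lambda_1)^{-2m}(\Lambda_1-\beta)\preceq\Delta^2(\Lambda_1-\beta)^{-1}$. With (2), we obtain
$$F_m(\Lambda_1-\beta)F_m^T\preceq\Delta^2\,r(\Lambda_2)^{2m}(\alpha-\Lambda_2)^{-1}. \tag{3}$$

Put $\mu=\lambda_{k+1}+\Delta\eta^{2m}/(1-\eta)$. We claim that the right side of (3) is at most $\mu-\Lambda_2$. For $0\le x\le\beta$, Lemma 5 gives
$$\frac{\Delta^2r(x)^{2m}}{\alpha-x}\le\frac{(\beta-x)^2}{\alpha-x}\le\beta-x\le\mu-x .$$
For $\beta\le x\le\lambda_{k+1}$ it gives
$$\frac{\Delta^2r(x)^{2m}}{\alpha-x}\le\frac{\Delta^2\eta^{2m}}{\Delta(1-\eta)}=\mu-\lambda_{k+1}\le\mu-x .$$
This proves the claim. Since $\mu\ge\beta$, it follows that $F_m(\Lambda_1-\mu)F_m^T+(\Lambda_2-\mu)\preceq0$.

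The orthogonal complement of the range of $Y$ is the range of $\begin{bmatrix}-F_m^T\\I\end{bmatrix}$. We have thus shown that $M-\mu$ is negative semidefinite on this complement. Equivalently, $\|(I-P_Y)A\|^2\le\mu$.

For the last assertion, let $\theta=\theta_j^{(p)}\ge\alpha$. By Lemma 5,
$$r(x)^{2m}(x-\theta)\ge r(\theta)^{2m}(x-\theta)\qquad\text{for all }x\ge0 .$$
The form $M-\theta$ is nonnegative on the span of the first $j$ Ritz vectors. It is therefore nonnegative on the image of that span under $r(M)^m$. This image is a $j$-dimensional subspace of the range of $Y$, so the min-max theorem gives $\sigma_j(\widehat B_k)^2\ge\theta$. ∎

#### 2) Convergence rates

The next lemma is standard in kind; see [2], [12]. We prove it in the form needed here.

**Lemma 6.** *Assume (H$_j$) and $\lambda_j>0$. Let $t=p-q_0\ge0$ and $z=\operatorname{arsinh}(\mathcal C)/(2t+1)$. Then $\theta_i^{(p)}\ge(1-z^2)\lambda_i$ for $i\le j$. If also $\sigma_j\ge(1+\gamma)\sigma_{j+1}$, then*
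$$\theta_j^{(p)}\ge\big(1-4\mathcal C^2e^{-4t\sqrt\gamma}\big)\lambda_j .$$

*Proof.* Put $a=\lambda_i/\cosh^2z$, so that $a\ge(1-z^2)\lambda_i$. The function
$$\varphi(x)=T_{2t+1}\big(\sqrt{1-x/a}\big)\big/\sqrt{1-x/a}$$
is a polynomial of degree $t$. On $[0,a]$ we have $(x-a)\varphi(x)^2\ge-a$. At $x=a\cosh^2u$ we have $(x-a)\varphi(x)^2=a\sinh^2((2t+1)u)$. This is nonnegative, and it is at least $a\mathcal C^2$ when $x\ge\lambda_i$.

Let $v$ be the combination, with coefficient vector $w$, of the first $i$ columns in (H$_j$). Then
$$\langle\varphi(M)v,(M-a)\varphi(M)v\rangle\ge a\mathcal C^2\|w\|^2-a\|F\|^2\|w\|^2\ge0 .$$
The vectors $\varphi(M)v$ form an $i$-dimensional subspace of $\mathcal K_p$. Hence $\theta_i^{(p)}\ge a$.

For the second bound, use $\varphi(x)=T_{2t}((1+\gamma)\sqrt{x/\lambda_j})$ and all $j$ columns. We have $|\varphi|\le1$ on $[0,\lambda_{j+1}]$. By (P1), $\varphi\ge\frac12e^{2t\sqrt\gamma}$ on $[\lambda_j,\infty)$. Every Rayleigh quotient on the resulting subspace is therefore at least $\lambda_j/(1+4\mathcal C^2e^{-4t\sqrt\gamma})$. ∎

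**Proof of Theorem 2.** We have $2t+1\ge q/2$ and $\operatorname{arsinh}\mathcal C\le\ell$. Thus
$$z^2/\gamma\le(2\ell/\tau)^2\le1/16 .$$
Put $\rho=1-\beta/\lambda_{k+1}$. Lemma 6 gives $\rho\le z^2$ and
$$\alpha\ge(1-\gamma/16)(1+\gamma)^2\lambda_{k+1}\ge(1+\gamma)\lambda_{k+1}.$$
Hence $\Delta\ge\gamma\lambda_{k+1}$, so $\eta\le\rho/\gamma\le1/16$ and $d\le2/\sqrt\gamma$. Since $\tau\ge8$, we get $m\ge\tau/4-1\ge\tau/8$.

As $\Delta\eta=\rho\lambda_{k+1}$, Theorem 1 yields $(1+\mathcal E)^2\le1+\frac{16}{15}\rho\,\eta^{2m-1}$. Therefore
$$\mathcal E(\widehat B_k)\le(\rho/\gamma)^{2m}\le(\rho/\gamma)^{\tau/4}.$$
The first bound now follows from $\rho/\gamma\le(2\ell/\tau)^2$.

On $\mathcal I_\gamma$, we use the second part of Lemma 6 and $4t\sqrt\gamma\ge\tau-2$ to get
$$\rho/\gamma\le4e^2\mathcal C^2\gamma^{-1}e^{-\tau}\le e^{4\ell-\tau}\le e^{-\tau/2}.$$
This gives the second bound. Solving each bound for $\tau$ gives the iteration counts. ∎

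#### 3) Tools for the lower bounds

The first tool is a necessary condition for a small error. For $k=1$ it is the analogue, for $\mu>\lambda_2$, of [7, Theorem 6].

**Lemma 7.** *Let $\mathcal Y$ be a $k$-dimensional subspace containing the range of $B$. Suppose that $\|A-B\|^2\le\mu$, where $\lambda_{k+1}<\mu<\lambda_k$. Then the coordinates of every $y\in\mathcal Y$ in the eigenbasis of $M$ satisfy*
$$\sum_{i>k}\frac{y_i^2}{\mu-\lambda_i}\le\sum_{i\le k}\frac{y_i^2}{\lambda_i-\mu}. \tag{4}$$

*Proof.* The form $M-\mu$ is nonpositive on $\mathcal Y^\perp$. If (4) fails, then $x=(M-\mu)^{-1}y$ satisfies $x^T(M-\mu)x=x^Ty<0$. In particular $x\notin\mathcal Y^\perp$. Also, $x$ is orthogonal to $\mathcal Y^\perp$ with respect to the form. The form is then nonpositive on a subspace of dimension $n-k+1$. This is impossible, since it has $k$ positive eigenvalues. ∎

The second tool is the simulation argument of [11]. We include a proof because we need it for batches of queries.

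**Lemma 8.** *Let $D$ be diagonal, let $O$ be a Haar orthogonal matrix, and let $A=O^TDO$. Suppose a $q$-round algorithm submits fewer than $s\le n/2$ vectors and outputs a vector $y$. Then $Oy$ has the same law as $\sum_{j=0}^qD^jZg_j$, where $Z\in\mathbb R^{n\times s}$ is Gaussian. The vectors $g_j\in\mathbb R^s$ are functions of the moments*
$$H_j=Z^TD^jZ,\qquad 0\le j\le2q,$$
*and of independent randomness. These functions do not depend on $D$.*

*Proof.* We reveal $O$ gradually. Suppose it is known on a subspace $S$, with image $S'$. Conditionally, it maps $S^\perp$ onto $S'^\perp$ by a uniformly random isometry.

When a query or the output $v$ lies outside $S$, take an unused column of $Z$. Map the normalized component of $v$ orthogonal to $S$ to the normalized component of this column orthogonal to $S'$. Do this for all queries of a round before answering any of them.

To answer $v$, form $DOv$. If it lies outside $S'$, map a uniformly random unit vector of $S^\perp$ to the normalized component of $DOv$ orthogonal to $S'$. The answer $O^TDOv$ is then known. Both steps sample from the correct conditional law.

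After round $j$, the space $S'$ is spanned by combinations of the columns of $Z,DZ,\dots,D^jZ$. All coefficients and answers are computed from inner products of these columns and from independent randomness. The inner products are entries of $H_0,\dots,H_{2q}$. ∎

**Lemma 9.** *Let $W=G^TG$, where $G$ is Gaussian with $s$ columns and at least $N\ge s+2$ rows. For a fixed symmetric matrix $E$, the laws of $W$ and $W+E$ differ in total variation by at most $\|E\|_*/\sqrt{N-s-1}$.*

*Proof.* By the spectral theorem, the triangle inequality and rotational invariance, it suffices to treat $E=a\,e_se_s^T$. By the Bartlett decomposition, $W_{ss}$ is a function of the other entries plus an independent $\chi^2_\nu$ variable, with $\nu\ge N-s+1$. The density of this variable is unimodal and is at most $1/\sqrt{\nu-2}$. Shifting it by $a$ changes its law by at most $|a|/\sqrt{\nu-2}$ in total variation. ∎

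The last tool is an estimate of Cartan type.

**Lemma 10.** *Let $\deg f\le q$, $|f|\le1$ on $[1/2,1]$, and $f(1+4\gamma)=1$. Let $J\subseteq[1,1+4\gamma]$ be an interval of length $h\le\gamma$. For $\xi$ uniform on $J$, with probability at least $0.9$,*
$$|f(\xi)|\ge\exp\big(-C\tau\log(e\gamma/h)\big).$$

*Proof.* Use the variable $w=(z-1-4\gamma)/(16\gamma)$. By (P3), $|f|\le e^{K}$ on the unit disc, with $K=C\tau$. Also $f=1$ at the origin, and $J$ lies in $|w|\le1/4$.

By Jensen's formula, $f$ has at most $K/\log2$ zeros in $|w|\le1/2$. Divide $f$ by their Blaschke factors to obtain $f_1$. Then $|f_1|\le e^K$ on the disc, $|f_1(0)|\ge1$, and $f_1$ has no zero in $|w|\le1/2$. Harnack's inequality for $K-\log|f_1|$ gives $|f_1|\ge e^{-2K}$ on $J$.

The Blaschke factor of a zero $w_0$ has modulus between $|w-w_0|/2$ and $1$. The negative logarithm of this modulus is thus nonnegative, and its mean over $J$ is at most $\log(64e\gamma/h)$. Sum over the zeros and apply Markov's inequality. ∎

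#### 4) Proof of Theorem 3

We may assume $1\le q\le n^{1/50}$. Put $s=\lfloor n^{1/50}\rfloor+1$. All $o(1)$ terms are uniform in the parameters.

*Step 1: the instance.* Let $A=O^TDO$, with $O$ Haar. The diagonal of $D$ consists of:

- the value $a=1+4\gamma$, repeated $k$ times;
- a single value $\xi$, uniform on $[\xi_0,\xi_0+h]$;
- the nodes (1), each repeated at least $N=\lfloor(n-k-1)/(2q+1)\rfloor$ times.

For large $n$ we have $N\ge n^{0.9}+s+1$. The parameters $\xi_0$ and $h$, together with an auxiliary parameter $\kappa$, are chosen as follows.

| Class | $\xi_0$ | $h$ | $\kappa$ |
|---|---|---|---|
| $\mathcal G_\gamma$ | $1$ | $\min\{\gamma,(\log n/(60q))^2\}$ | $1$ |
| $\mathcal I_\gamma$ | $1+\gamma$ | $\kappa\gamma$ | $\frac12e^{-8\tau}$ |

In both cases $\sigma_{k+1}=\xi\le1+1.5\gamma$, and $A$ lies in the required class. With $\mu=(1+\varepsilon)^2\xi^2$, we have
$$\mu\le8,\qquad a^2-\mu\ge4\gamma,\qquad \mu-\xi^2\le14\varepsilon. \tag{5}$$

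*Step 2: what success implies.* Choose a $k$-dimensional subspace containing the range of the output, and a unit vector $y$ in it. Apply Lemma 8 to $y$, and put $g(x)=\sum_jg_jx^j$.

Let $Z_1$ be the first $k$ rows of $Z$, and let $\omega^T$ be the row belonging to $\xi$. Let $W_i$ be the Gram matrix of the rows belonging to $x_i$. Write $\omega=\omega_0+\kappa\omega_1$, where $\omega_0\sim\mathcal N(0,(1-\kappa^2)I)$ and $\omega_1\sim\mathcal N(0,I)$ are independent. With probability $1-o(1)$,
$$\|Z_1\|,\ \|\omega_0\|,\ \|\omega_1\|\le n^{1/20},\qquad W_i\succeq\tfrac N2I\ \text{ for all }i. \tag{6}$$

With probability at least $1/2$, inequality (4) holds. It forces $Z_1g(a)\ne0$, so we may rescale $g$ to make $\|Z_1g(a)\|=1$. Then (4), (5) and (6) give
$$\max_i\|g(x_i)\|^2\le\frac4{\gamma N},\qquad |\omega^Tg(\xi)|^2\le\frac{4\varepsilon}\gamma. \tag{7}$$
Let $\mathcal S$ be the event that $\|Z_1\|\le n^{1/20}$, that $Z_1g(a)\neq0$, and that (7) holds after this rescaling. It depends only on $(g,Z_1,\xi,\omega)$, and its probability is at least $1/2-o(1)$.

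Define the scalar polynomial $f(x)=(Z_1g(a))^TZ_1g(x)$. On $\mathcal S$ we have $f(a)=1$ and $|f|\le n^{1/20}\|g\|$. The first inequality in (7), together with (P2), gives $|f|\le n^{-1/3}$ on $[1/2,1]$. By (P3), $1\le n^{-1/3}e^{C\tau}$. Hence
$$\tau\ge c\log n. \tag{8}$$

*Step 3: the moments hide $\xi$ and $\omega_1$.* Let $\psi_0,\dots,\psi_{2q}$ be the Lagrange basis polynomials for the nodes (1). They reproduce $x^j$ for $j\le2q$. Thus
$$H_j=a^jZ_1^TZ_1+\xi_0^j\omega_0\omega_0^T+\sum_ix_i^j(W_i+E_i),$$
where
$$E_i=\psi_i(\xi)\,\omega\omega^T-\psi_i(\xi_0)\,\omega_0\omega_0^T .$$
On $[1,\infty)$ each function $(-1)^i\psi_i$ is nonnegative and increasing. Their sum is $\Gamma(x)=T_{2q}(4x-3)$, since both sides agree at the nodes. We bound $\sum_i\|E_i\|_*$ when $\omega_0$ and $\omega_1$ satisfy (6).

For $\mathcal G_\gamma$, we have $\omega_0=0$. By (P1), $\Gamma(\xi)\le e^{2q\sqrt{8h}}\le n^{0.1}$. So $\sum_i\|E_i\|_*\le n^{0.2}$.

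For $\mathcal I_\gamma$, (P1) gives $\Gamma(1+2\gamma)\le e^{8\tau}$. Convexity then gives $\Gamma(\xi)-\Gamma(\xi_0)\le\kappa e^{8\tau}$. Also $\|\omega\omega^T-\omega_0\omega_0^T\|_*\le3\kappa n^{0.1}$. Therefore
$$\sum_i\|E_i\|_*\le3\kappa n^{0.1}\Gamma(\xi)+n^{0.1}\big(\Gamma(\xi)-\Gamma(\xi_0)\big)\le2n^{0.1}.$$

Condition on $(Z_1,\xi,\omega_0,\omega_1)$ and apply Lemma 9 to each of the independent matrices $W_i$. Deleting all the $E_i$ changes the joint law of the moments and these four variables by $o(1)$ in total variation.

Now compute $g$ from the moments with the $E_i$ deleted. In this modified experiment, $\mathcal S$ still has probability at least $0.4$. Moreover, $(g,Z_1,\omega_0)$ is independent of $(\xi,\omega_1)$.

*Step 4: anticoncentration.* In the modified experiment, fix $(g,Z_1,\omega_0)$ satisfying the conditions of $\mathcal S$ other than the second inequality in (7). Lemma 10 applies to $f$. With probability at least $0.9$ over $\xi$,
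$$\|g(\xi)\|\ge n^{-1/20}\exp\big(-C\tau\log(e\gamma/h)\big).$$
Given $\xi$, the variable $\omega^Tg(\xi)$ is Gaussian with standard deviation $\kappa\|g(\xi)\|$. Its modulus is at least $\kappa\|g(\xi)\|/10$ with probability at least $0.9$.

The two estimates hold together with probability at least $0.8$. Since $\mathcal S$ has probability at least $0.4$, they must be compatible with (7). Using $\log(1/\gamma)\le\log n$, we obtain
$$L\le C\big(\log n+\log(1/\kappa)+\tau\log(e\gamma/h)\big). \tag{9}$$

For $\mathcal I_\gamma$, (8) and (9) give $L\le C\tau^2$.

For $\mathcal G_\gamma$, they give $L\le C\tau\log(e+\tau/\log n)$. Either $\tau\ge L$, or this implies $\tau\ge cL/\log(e+L/\log n)$.

Combining each conclusion with (8) proves the theorem. ∎

#### 5) Proof of Theorem 4

Take the nodes (1) with $q$ replaced by $\lfloor n^{1/50}\rfloor$. Let $A$ be diagonal and positive, with $\lambda_1=(1+\gamma)^2$. Distribute the other eigenvalues of $M$ over the nodes, each with multiplicity $N$ or $N+1$.

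Let $\omega^T$ be the first row of $\Omega$, and let $W_i$ be the Gram matrix of the rows belonging to $x_i$. With probability $1-o(1)$, we have $\frac N2I\preceq W_i\preceq2NI$ for all $i$, $\|\omega\|\le n$, and (H$_1$) with $q_0=0$ and $\mathcal C=n$. Lemma 6, applied at depth $q$, then gives $\theta:=\theta_1^{(q)}\ge(1-\gamma/4)\lambda_1\ge1+\gamma$.

Write the leading Ritz vector as $y=\sum_{j\le q}M^jA\Omega g_j$. Put
$$g(x)=\sum_jg_jx^j,\qquad G=\max_{[1/2,1]}\|g\|>0 .$$
The residual $(M-\theta)y$ is orthogonal to $\mathcal K_q$. Test it against the element of $\mathcal K_q$ whose vector polynomial is $(\lambda_1-x)(g(x)-g(1))/(x-1)$. The contribution of $\lambda_1$ vanishes. With $\nu_i=x_i(\theta-x_i)(\lambda_1-x_i)\in[\gamma^2,16]$, we obtain
$$\sum_{i\ge1}\nu_i\frac{g(x_i)^TW_i\,g(x_i)}{1-x_i}=\sum_{i\ge1}\nu_i\frac{g(x_i)^TW_i\,g(1)}{1-x_i}+\nu_0\,g(1)^TW_0\,g'(1).$$

The left side is at least $\frac12\gamma^2N\max_{i\ge1}\|g(x_i)\|^2$. The right side is at most $n^CNG\|g(1)\|$, by (P3) and $1-x_i\ge n^{-C}$. By (P2), $\max_{i\ge0}\|g(x_i)\|\ge G/\sqrt2$. Whether this maximum occurs at $i=0$ or at some $i\ge1$, we conclude that
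$$\|g(1)\|\ge n^{-C}G .$$

Suppose $\|A-B_1^{(q)}\|^2\le\mu$ with $1<\mu\le(1+\gamma/2)^2$. Lemma 7 and (P3) give
$$\frac{N\|g(1)\|^2}{2(\mu-1)}\le\frac{\lambda_1(\omega^Tg(\lambda_1))^2}{\lambda_1-\mu}\le\frac{4n^2e^{C\tau}G^2}{\gamma}.$$
Hence $\mu-1\ge n^{-C}e^{-C\tau}$. If no such $\mu$ exists, then $\mathcal E>\gamma/2$. Since $\tau\ge2\log n$, both cases give $\mathcal E(B_1^{(q)})\ge e^{-C\tau}$. ∎

## IV. Computational Complexity

Algorithm 2 makes the same products with $A$ and $A^T$ as Algorithm 1. To see this, let $T=(Q^TA)(Q^TA)^T$, which is block tridiagonal in the Lanczos basis. Since $M^jY_0$ stays in $\mathcal K_q$ for $j\le q-p$, we have
$$Y=Q\,R(T)^m\,Q^TY_0 .$$
Applying the filter takes $O(kb^2q^2)$ operations. The output is assembled in factored form from $Q^TY$ and $Q^TA$. For $b(q+1)\le n$, all of this is within the $O(n(bq)^2)$ operations that Algorithm 1 already spends on orthogonalization and on its final SVD.

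The proof of Theorem 1 does not use the choice $p=\lfloor q/2\rfloor$, and a few filter steps can suffice. For example, suppose that $\alpha\ge1.25\beta$, so that $d=2$, and that $\eta\le10^{-3}$ at depth $p$. Six further iterations give $m=3$ and $\mathcal E(\widehat B_k)\le10^{-15}$. This figure is a consequence of Theorem 1 in exact arithmetic; we report no numerical experiments.

## V. Conclusions

Decay of the spectrum is not needed for superlinear convergence of the low rank approximation in the spectral norm. A gap at the target rank is enough, provided the approximation is extracted with a filter that vanishes to high order at the $(k+1)$st Ritz value. The rates $e^{-\Theta(q\log q)}$ and $e^{-\Theta(q^2)}$ are optimal among adaptive randomized algorithms in the range of Theorem 3, and the truncated SVD can miss the first of them.

The acceleration concerns the spectral norm only. We do not claim it for the singular vectors or for the Frobenius norm. Open questions include the sharp constants in the exponents, the optimal dependence on $k$ when individual products are counted, and the behavior of the filter in floating point arithmetic.
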